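# Optimal error rates for clustering from the spectral embedding of a random graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least error achievable by any clustering procedure that sees only the adjacency or the Laplacian spectral embedding of a dense stochastic blockmodel graph. The procedure may use all $n$ rows jointly, to a precision of $\exp(-n^{\gamma})$ for any $\gamma<1/2$. For almost every blockmodel of each given rank, we prove that its error exponent cannot exceed an explicit exponent determined by a single row. This bound is attained (for the Laplacian, provided isolated vertices are rare enough). For the adjacency embedding we characterize the exceptional blockmodels exactly. The characterization is arithmetic, and it makes the optimal exponent a discontinuous function of the block probabilities. As a corollary, the optimal exponent of either embedding can exceed that of the other by an arbitrarily large factor.

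## 1 Introduction

A spectral embedding replaces a graph on $n$ vertices by $n$ points in $\mathbb R^d$, and inference is then usually carried out on the points alone. The two standard choices are the adjacency spectral embedding (ASE) and the Laplacian spectral embedding (LSE). Sarkar and Bickel [11] compared them through within-block variances, a criterion suited to $K$-means. Tang and Priebe [12] asked instead for the least error of *any* clustering procedure that uses only the embedding. They proved a central limit theorem for the rows of the LSE, complementing that of [3] for the ASE, and proposed to measure this least error by the Chernoff information between the limiting normal distributions. Their criterion has since been applied to general two-block models [4], weighted graphs [6] and other degree normalizations [8].

Two steps separate this criterion from the quantity it is meant to measure. First, a central limit theorem does not determine exponentially small probabilities. This is repaired by a standard large deviation calculation. Second, the law of one row does not constrain a procedure that sees every row. Each edge at a vertex moves the embedding of its other endpoint by about $1/n$, so the other rows might reveal what the vertex's own row has lost.

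To our knowledge the second step has remained open. Sharp results are known for particular spectral algorithms [1, 16, 18] and for procedures that see the whole graph [2, 17]. When the block probability matrix is singular, spectral estimates can be improved by consulting the graph again [15], but this does not show that the graph is needed. The closest lower bound we know is that of Davison and Ward [5], for an adjacency matrix compressed by a fixed linear design. A spectral embedding, in contrast, compresses the matrix along directions that depend on every edge.

We prove a lower bound for all procedures that see the whole embedding to polynomially many bits per coordinate. For almost every blockmodel it shows that the other rows do not improve the error exponent. The qualification "almost every" cannot be removed. In the model $\mathbf B=\left[\begin{smallmatrix}p^2&pq\\pq&q^2\end{smallmatrix}\right]$ of [12], the single-row exponent is optimal for the ASE whenever $p/q$ is irrational. It is strictly suboptimal at both parameter values simulated in that paper.

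Section 2 sets up the problem and computes the single-row exponent. Section 3 states the main results and sketches their proofs. Section 4 applies them to the comparison of the two embeddings, and Section 5 lists what remains open. Full proofs are in the appendix.

## 2 Background and Setting

**Definition 1 (Blockmodel).** Fix $K\ge2$ distinct vectors $\nu_1,\dots,\nu_K$ spanning $\mathbb R^d$, with $B_{kl}=\nu_k^\top\nu_l\in(0,1)$, and positive probabilities $\pi_1,\dots,\pi_K$. The labels $\tau(1),\dots,\tau(n)$ are drawn independently with these probabilities, conditioned on the block sizes satisfying $|n_b-n\pi_b|\le n^{2/3}$. Let $\mathbf X$ have rows $\nu_{\tau(j)}$ and put $\mathbf P=\mathbf X\mathbf X^\top$. Given $\tau$, the adjacency matrix $\mathbf A$ is symmetric with zero diagonal and has independent $\mathrm{Bernoulli}(P_{ij})$ entries for $i<j$. Its law is denoted by $\mathbb P_\tau$.

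**Definition 2 (Observed embedding).** Let $\mathbf D=n\mathbf I$ for the ASE and $\mathbf D=\mathrm{diag}(\mathbf A\mathbf 1)$ for the LSE. Let $\mathbf S$ and $\mathbf U$ contain the $d$ largest eigenvalues of $\mathbf M=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ and their orthonormal eigenvectors. Put $\mathbf Z=\sqrt n\,\mathbf U\mathbf S^{1/2}$, with any fixed convention where this is undefined. The embedding *observed at precision* $\delta_n\geq 0$ is
$$\mathbf Y=(\mathbf Z+\delta_n\mathbf G)\mathbf W,$$
where $\mathbf G$ has independent standard normal entries, $\mathbf W$ is a uniformly random $d\times d$ orthogonal matrix, and $\mathbf G,\mathbf W$ are independent of each other and of $(\tau,\mathbf A)$. Let $R_n$ be the least probability of returning a wrong partition, over all procedures based on $\mathbf Y$. The *optimal exponent* is
$$\mathcal E_n=-n^{-1}\log R_n .$$

**Remark.** In the notation of [12], $\mathbf Z$ is $\hat{\mathbf X}$ or $\sqrt n\,\breve{\mathbf X}$. Its rows have size of order $1$ and fluctuations of order $n^{-1/2}$. The matrix $\mathbf W$ discards the choice of basis. Procedures may be randomized, may know all the parameters, and have unlimited computing power. The least expected proportion of misclassified vertices lies between $R_n/n$ and $R_n$, so it has the same exponent.

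### 2.1 The exponent of a single row

The *profile* of vertex $j$ is the vector $x^j\in[0,1]^K$ whose $b$-th entry is the fraction of block $b$ adjacent to $j$. A typical vertex of block $k$ has profile near $B_k$, the $k$-th row of $\mathbf B$. The cost of a profile $x$ is
$$I_k(x)=\sum_b\pi_b\Big(x_b\log\frac{x_b}{B_{kb}}+(1-x_b)\log\frac{1-x_b}{1-B_{kb}}\Big).$$
Let $\kappa(x)=1$ for the ASE and $\kappa(x)=\sum_b\pi_bx_b$ for the LSE. Put
$$\mu=\sum_b\pi_b\nu_b,\qquad \kappa_b=\kappa(B_b),\qquad \omega_b=\nu_b/\kappa_b,\qquad \Lambda=\sum_b\pi_b\omega_b\nu_b^\top,$$
$$v(x)=\kappa(x)^{-1}\Lambda^{-1}\sum_b\pi_bx_b\omega_b,\qquad z(x)=\kappa(x)^{1/2}v(x),\qquad z(0)=0 .$$
Then $v(B_b)=\omega_b$. For the LSE we also have $\Lambda\mu=\mu$ and $\mu^\top v(x)=1$.

The $j$-th row of $\mathbf Z$ is close to $z(x^j)$ after a rotation (Lemma A.2). We therefore call $x$ and $y$ *confusable* if $z(x)=z(y)$, or equivalently if $\sum_b\pi_b(x_b-y_b)\omega_b=0$. Define
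$$C=\min_{k\ne l}\ \min_{x,y\text{ confusable}}\max\{I_k(x),I_l(y)\},\qquad C_*=\min_{k\neq l}\ \min_x\max\{I_k(x),I_l(x)\}.$$
We write $C_{\mathrm A}$ or $C_{\mathrm L}$ to specify the embedding. The number $C_*\ge C$ is the least Chernoff information, divided by $n$, between the laws of a row of $\mathbf A$ under two different labels. A minimizer $(k,l,x,y)$ for $C$ is a *critical configuration*, and $v(x)=v(y)$ is then a *critical point*.

The LSE is undefined when a vertex is isolated. Whenever we assert that the LSE *attains* the exponent $C_{\mathrm L}$, we assume that isolated vertices are at least this rare:
$$C_{\mathrm L}\le \min_kI_k(0).\tag{2.1}$$
None of our lower bounds on the error uses (2.1).

**Theorem 2.1.** *For either embedding, $\limsup\mathcal E_n\le C_*$. If $\delta_n=o(n^{-1/2})$, then $\liminf\mathcal E_n\ge C$. If $n\delta_n\to\infty$, then $\limsup\mathcal E_n\le C$.*

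The proof uses standard change-of-measure and perturbation arguments. The last assertion stops at precision $1/n$, the scale at which single edges become visible.

## 3 Limit results for the whole embedding

Let $\Gamma$ be the closure in $\mathbb R^d$ of the group $\mathbb Z\omega_1+\dots+\mathbb Z\omega_K$. Our main result is the following lower bound on the error.

**Theorem 3.1.** *Consider either embedding, and let $\delta_n\ge\exp(-n^\gamma)$ for some $\gamma<1/2$. Let $k\ne l$, and let $x,y\in(0,1)^K$ be confusable with $v(x)\in\Gamma$. Then every procedure based on $\mathbf Y$ errs with probability at least*
$$\exp\big(-n\max\{I_k(x),I_l(y)\}-o(n)\big).$$

The next result shows that the arithmetic hypothesis is needed.

**Theorem 3.2.** *Consider the ASE, and let $n\delta_n\to0$. If $C_{\mathrm A}<C_*$ and no critical point lies in $\Gamma$, then $\liminf\mathcal E_n>C_{\mathrm A}$.*

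**Corollary 3.3.** *Let $\exp(-n^\gamma)\le\delta_n=o(n^{-1/2})$ with $\gamma<1/2$, and assume (2.1) for the LSE.*

1. *If $d=K$, then $\mathcal E_n\to C_{\mathrm A}=C_{\mathrm L}=C_*$.*
2. *If $d<K$, then for every $(\pi_b)$ and Lebesgue-almost every $(\nu_1,\dots,\nu_K)$, we have $\mathcal E_n\to C_{\mathrm A}$ for the ASE and $\mathcal E_n\to C_{\mathrm L}$ for the LSE. For the LSE with $d=1$ there are no exceptions.*
3. *For the ASE with $n\delta_n\to0$, we have $\mathcal E_n\to C_{\mathrm A}$ if and only if $C_{\mathrm A}=C_*$ or some critical point lies in $\Gamma$.*

**Remark.** The proof of Theorem 3.1 produces pairs of graphs whose embeddings are at Frobenius distance $o(\delta_n/\sqrt n)$. The theorem therefore also holds if, in place of adding noise, we round $\mathbf Z\mathbf W$ to a randomly shifted grid of mesh $\delta_n$.

### 3.1 Proof sketch for Theorem 3.1 and Theorem 3.2

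Put $\mathbf V=(\mathbf D/n)^{-1/2}\mathbf Z$. Suppose that a change $\mathbf E$ of the graph preserves $\mathbf D$ and satisfies $\mathbf E\mathbf V\approx0$. Then it almost preserves the embedding. For Theorem 3.1 we want such a change that turns the profile of one vertex $o$ from $x$ into $y$.

Since $v(x)\in\Gamma$, the row $V_o$ is close to a signed sum of boundedly many other rows. We can thus choose $L$ sparse sign vectors $c_t$, each containing $o$, with $\mathbf V^\top c_t\approx0$. Whenever we change an edge $oj$, we compensate by changing the edges from $j$ to the rest of the support of one $c_t$. The total change has the form
$$\mathbf E=\sum_{t\le L}(c_ta_t^\top+a_tc_t^\top),$$
and confusability gives $\mathbf V^\top a_t=o(n)$. The compensation costs only $O(1/L)$ in the exponent. This reduces the $nd$ equations $\mathbf E\mathbf V\approx 0$ to $2Ld$ equations, which must still be solved to within $\exp(-n^\gamma)$.

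For that we build a binary number system inside the graph. A *digit* is a pair of vertices whose rows of $\mathbf V$ differ by a prescribed small vector. Switching four edges between two such pairs changes the difference within each pair by about $1/n$ times the difference within the other. Digits at one scale can therefore be used to tune digits at finer scales. The whole system requires $o(n/\log n)$ edge changes, which do not affect the exponent. Switchings are a classical tool for graphs with given degrees [7], and reserving a small structure to remove a final error is the idea of the absorbing method [9].

For Theorem 3.2, the eigenvector equation $\mathbf A\mathbf Z=\mathbf Z\mathbf Z^\top\mathbf Z$ makes $\mathbf A\mathbf Z$ observable. After subtracting a known term, its $j$-th row is an element of $\Gamma$, plus $A_{jo}Z_o$, plus noise of order one. If $Z_o\notin\Gamma$, reduction modulo $\Gamma$ leaves a noisy observation of the single edge $A_{jo}$. Averaging over $j$ recovers the full profile of $o$.

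## 4 Subsequent Inference

### 4.1 Two blocks of rank one

Write $\ell(s)=\log(s/(1-s))$.

**Corollary 4.1.** *Let $\mathbf B=\left[\begin{smallmatrix}p^2&pq\\pq&q^2\end{smallmatrix}\right]$ with distinct $p,q\in(0,1)$. Consider the ASE with $\exp(-n^\gamma)\le\delta_n=o(1/n)$ and $\gamma<1/2$.*

1. *If $p/q$ is irrational, then $\mathcal E_n\to C_{\mathrm A}$.*
2. *Suppose that $p/q$ is a ratio of consecutive integers and that*
$$q\,(\ell(p^2)-\ell(pq))\ne p\,(\ell(pq)-\ell(q^2)).\tag{4.1}$$
*Then $\liminf\mathcal E_n>C_{\mathrm A}$, and $\liminf\mathcal E_n$ is discontinuous at $(p,q)$ as a function of the parameters.*

The simulations in Section 4.3 of [12] use $(p,q)=(0.75,0.6)$ and $(0.2,0.3)$. For these, (4.1) reads $(11/7)^4\ne(16/11)^5$ and $(47/72)^3\ne(91/141)^2$, so both fall under the second case. The gain that our proof provides is minute, and we do not propose the procedure for practical use. Its role is to show exactly how far the lower bound extends.

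### 4.2 Comparison of ASE and LSE via optimal exponents

When $\mathbf B$ is invertible and (2.1) holds, both embeddings have the same optimal exponent as the graph itself. This covers the two three-block simulations of [12], where $C_*<0.01<\min_kI_k(0)$. The Chernoff ratios $1.01$ and $0.98$ reported there therefore do not correspond to a difference in optimal exponents.

When $\mathbf B$ is singular, the conclusion of [12] that neither embedding dominates holds for the optimal exponents, and by unbounded factors.

**Corollary 4.2.** *Let $\delta_n$ be as in Corollary 3.3. Over three-block models of rank one, the ratio of $\lim\mathcal E_n$ for the ASE to $\lim\mathcal E_n$ for the LSE takes arbitrarily large and arbitrarily small values.*

## 5 Summary and Conclusions

For almost every dense blockmodel, no processing of a spectral embedding at precision $\exp(-n^\gamma)$, $\gamma<1/2$, improves on the exponent of a single row. At any precision between this and $o(1/n)$, the exceptions for the ASE are exactly the models of Theorem 3.2.

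We have not computed the optimal exponent in the exceptional models, nor decided whether the LSE has any. Our number system has $n^\gamma$ digits and uses about $n^{2\gamma}$ edges among them, so $\gamma\ge1/2$ needs a different idea. Sparse graphs are also not covered.

## A Preliminary lemmas and proof of Theorem 2.1

Rows of matrices are treated as column vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $a\lesssim b$ for $a=O(b)$, and $n$ is always large. A *version* of the embedding is $\mathbf Z$ multiplied on the right by an orthogonal matrix. For any version, put $\mathbf V=(\mathbf D/n)^{-1/2}\mathbf Z$ and $\hat\Lambda=\mathbf Z^\top\mathbf Z/n$. Then
$$\mathbf A\mathbf V=\mathbf D\mathbf V\hat\Lambda.\tag{A.1}$$
Let $\mathbf Z^*=\mathbf Z^*(\tau)$ have rows $\zeta_{\tau(j)}$, where $\zeta_b=z(B_b)=\nu_b/\sqrt{\kappa_b}$, and let $\mathbf V^*$ have rows $\omega_{\tau(j)}$.

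Besides the Hoeffding and Bernstein inequalities, we use four standard facts.

- **(F1)** For $n\times d$ matrices, $\min_{\mathbf O}\|\mathbf Z'\mathbf O-\mathbf Z\|_F\le2\|\mathbf Z'\mathbf Z'^\top-\mathbf Z\mathbf Z^\top\|_F/s_d(\mathbf Z)$. Here $\mathbf O$ is orthogonal and $s_d$ is the least singular value [13, Lemma 5.4].
- **(F2)** A symmetric $m\times m$ matrix with independent centered entries in $[-1,1]$ on and above the diagonal has norm $O(\sqrt m+t)$ with probability at least $1-4e^{-t^2}$ [14, Corollary 4.4.8].
- **(F3)** Uniformly over sets $\mathcal A$, $\mathbb P_\tau(x^j\in\mathcal A)\le\exp(-n\inf_{\mathcal A}I_{\tau(j)}+o(n))$. This is the binomial Chernoff bound summed over polynomially many profiles. It also holds conditionally on the row of any other vertex.
- **(F4)** A point $v$ lies in $\Gamma$ if and only if $\theta^\top v\in\mathbb Z$ for every $\theta$ with $\theta^\top\omega_b\in\mathbb Z$ for all $b$ [10, Section 2.1].

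**Lemma A.1.** *We have $C>0$. Every critical configuration satisfies $I_k(x)=I_l(y)=C$ and $x,y\in(0,1)^K$. Moreover, $I_m(x')\ge C$ for every $m$ and every $x'$ confusable with $x$.*

*Proof.* Since $\sum_b\pi_b(B_{kb}-B_{lb})\omega_b=\Lambda(\nu_k-\nu_l)\neq0$, the profiles $B_k,B_l$ are not confusable. Hence $C>0$.

Confusable pairs form a convex set containing $(B_l,B_l)$. If $I_l(y)=C$, moving $(x,y)$ slightly toward this pair strictly decreases $I_l(y)$. This would decrease the maximum if $I_k(x)<C$, so by symmetry both costs equal $C$. If $x$ were on the boundary of the cube, the same move would also decrease $I_k$, whose inward derivative there is $-\infty$. So $x$ is interior, and likewise $y$.

Finally suppose $I_m(x')<C$, where by symmetry $m\ne l$. Then $(m,l,x',y)$ is critical with unequal costs, a contradiction. ∎

Fix $c_0>0$. Call a graph *$\epsilon$-regular* if $\|\mathbf A-\mathbf P\|\le\epsilon n$, $\max_b|n_b-n\pi_b|\le\epsilon n$ and $\min_jD_{jj}\ge c_0n$. We use this only with $\epsilon=o(1)$.

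**Lemma A.2.** *For an $\epsilon$-regular graph, all but the top $d$ eigenvalues of $\mathbf M$ are $O(\epsilon)$, and some version satisfies*
$$\|\mathbf Z-\mathbf Z^*\|_F+\|\mathbf V-\mathbf V^*\|_F\lesssim\epsilon\sqrt n,\qquad\|\hat\Lambda-\Lambda\|\lesssim\epsilon,$$
$$\max_j\big(\|V_j-v(x^j)\|+\|Z_j-z(x^j)\|\big)\lesssim\epsilon .$$

*Proof.* The vector $(D_{jj}/n-\kappa_{\tau(j)})_j$ has norm $O(\epsilon\sqrt n)$. Hence $\|(\mathbf D/n)^{-1/2}\mathbf X-\mathbf Z^*\|_F\lesssim\epsilon\sqrt n$ and $\|\mathbf M-\mathbf Z^*\mathbf Z^{*\top}/n\|\lesssim\epsilon$. Also $\mathbf Z^{*\top}\mathbf Z^*/n=\Lambda+O(\epsilon)$, and $\Lambda$ is positive definite. Weyl's inequality gives the claim on the eigenvalues and $\|\mathbf Z\mathbf Z^\top-\mathbf Z^*\mathbf Z^{*\top}\|_F\lesssim\epsilon n$. The first display now follows from (F1).

By (A.1), $V_j=D_{jj}^{-1}\hat\Lambda^{-1}\sum_iA_{ji}V_i$. By Cauchy–Schwarz, replacing $V_i$ with $\omega_{\tau(i)}$ changes the sum by $O(\epsilon n)$. Since $D_{jj}/n=\kappa(x^j)+O(\epsilon)$, the second display follows. ∎

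The errors in the next lemma are proportional to the perturbation, so it can be used at arbitrarily small scales.

**Lemma A.3.** *Let $\mathbf A$ and $\mathbf A'=\mathbf A+\mathbf E$ be $o(1)$-regular. For each version $\mathbf Z$ there is a version $\mathbf Z'$ with*
$$\|\mathbf Z'-\mathbf Z\|_F\lesssim n^{-1}\big(\|\mathbf E\mathbf V\|_F+\|\mathbf D'-\mathbf D\|_F\big).\tag{A.2}$$
*If $\mathbf D'=\mathbf D$, this version also satisfies $\|\hat\Lambda'-\hat\Lambda\|\lesssim n^{-3/2}\|\mathbf E\mathbf V\|_F$ and, uniformly in $j$,*
$$V_j'=V_j+D_{jj}^{-1}\hat\Lambda^{-1}(\mathbf E\mathbf V)_j+O\big(n^{-3/2}\|\mathbf E\mathbf V\|_F\big).\tag{A.3}$$

*Proof.* Put $\rho=n^{-3/2}(\|\mathbf E\mathbf V\|_F+\|\mathbf D'-\mathbf D\|_F)$. The rows of $\mathbf Z$ are bounded, so $\|(\mathbf D'^{-1/2}-\mathbf D^{-1/2})\mathbf Z\|_F\lesssim\rho$. By (A.1), with errors measured in Frobenius norm,
$$\mathbf M'\mathbf Z=(n\mathbf D')^{-1/2}(\mathbf D\mathbf V\hat\Lambda+\mathbf E\mathbf V)+O(\sqrt n\rho)=\mathbf Z\hat\Lambda+O(\sqrt n\rho).$$
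Thus $\|\mathbf M'\mathbf U-\mathbf U\mathbf S\|_F=\|(\mathbf M'-\mathbf M)\mathbf U\|_F\lesssim\rho$.

Let $\Pi,\Pi'$ be the projections on the top $d$ eigenspaces. The diagonal of $\mathbf S$ is bounded below, while the remaining eigenvalues of $\mathbf M'$ are $o(1)$. Expanding in the eigenvectors of $\mathbf M'$ gives $\|(\mathbf I-\Pi')\mathbf U\|_F\lesssim\rho$, and hence $\|\Pi'-\Pi\|_F\lesssim\rho$. Therefore
$$n^{-1}\|\mathbf Z'\mathbf Z'^\top-\mathbf Z\mathbf Z^\top\|_F=\|\mathbf M'(\Pi'-\Pi)+(\mathbf M'-\mathbf M)\Pi\|_F\lesssim\rho .$$
Now (F1) gives (A.2), and so $\|\hat\Lambda'-\hat\Lambda\|\lesssim\rho$.

If $\mathbf D'=\mathbf D$, then (A.1) gives
$$\hat\Lambda'V_j'=\hat\Lambda V_j+D_{jj}^{-1}(\mathbf E\mathbf V)_j+D_{jj}^{-1}\big(\mathbf A'(\mathbf V'-\mathbf V)\big)_j .$$
The last term is $O(\rho)$ by Cauchy–Schwarz, and the left side is $\hat\Lambda V_j'+O(\rho)$. ∎

In all lower bounds, $\tau$ and $\tau'$ are labelings with block sizes $n\pi_b+O(1)$ that agree except at a vertex $o$, where $\tau(o)=k$ and $\tau'(o)=l$.

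**Lemma A.4.** *Let $(\mathbf A_0,\mathbf A_0')$ be a random pair of graphs with marginal laws $\mathbb Q,\mathbb Q'$. Suppose that the following hold with probability $1-o(1)$.*

1. *$\mathbb Q(\mathbf A_0)\le e^{nI}\mathbb P_\tau(\mathbf A_0)$ and $\mathbb Q'(\mathbf A_0')\le e^{nI}\mathbb P_{\tau'}(\mathbf A_0')$.*
2. *Changing $o(n/\log n)$ edges in each graph yields graphs $\mathbf A,\mathbf A'$ having versions with $\|\mathbf Z-\mathbf Z'\|_F\le o(\sqrt n)\,\delta_n$.*

*Then $\limsup\mathcal E_n\le I$.*

*Proof.* Fix a procedure. Let $f(\mathbf A)$ be the probability that it fails to return the partition of $\tau$ when the graph is $\mathbf A$. Define $f'$ in the same way for $\tau'$. The two partitions differ. For a pair as in condition 2, the Neyman–Pearson bound for two normal distributions thus gives $f(\mathbf A)+f'(\mathbf A')\ge2\alpha_n$, with a deterministic $\alpha_n=e^{-o(n)}$.

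Exchanging the two graphs if necessary, with probability at least $1/3$ the graph $\mathbf A_0$ satisfies condition 1 and lies within $o(n/\log n)$ edges of the set $\{f\ge\alpha_n\}$. This neighborhood therefore has $\mathbb P_\tau$-probability at least $e^{-nI}/3$. Each graph has $e^{o(n)}$ graphs within that distance, and their probabilities agree with its own up to factors $e^{o(n)}$. Hence $\mathbb E_\tau f\ge e^{-nI-o(n)}$.

The resulting bound on $\mathbb E_\tau f+\mathbb E_{\tau'}f'$ is uniform over procedures. Average it over permutations of the vertices. The block sizes of $\tau$, and those of $\tau'$, have prior probability $e^{-o(n)}$, so $R_n\ge e^{-nI-o(n)}$. ∎

*Proof of Theorem 2.1.* **Lower bounds on the error.** Take confusable $x,y$. Let $\mathbf A_0$ and $\mathbf A_0'$ share the edges not at $o$, drawn from $\mathbb P_\tau$. Join $o$ to each $j$ independently, with probability $x_{\tau(j)}$ in $\mathbf A_0$ and $y_{\tau(j)}$ in $\mathbf A_0'$. By the law of large numbers, condition 1 of Lemma A.4 holds for every $I>\max\{I_k(x),I_l(y)\}$. If $x=y$ we may take $\mathbf A_0=\mathbf A_0'$, which gives $\limsup\mathcal E_n\le C_*$.

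In general, let $a$ be the difference of the two rows of $o$. Both graphs are $O(n^{-1/2})$-regular with probability $1-o(1)$, by (F2). Confusability and Chebyshev's inequality show that $\mathbf V^{*\top}a$ is $O(\sqrt n)$ in probability. By Lemma A.2, so is $\mathbf V^\top a$. By (A.2), the distance between the embeddings is then $O(n^{-1/2})$ in probability. This is $o(\sqrt n)\delta_n$ when $n\delta_n\to\infty$.

**Attaining $C$.** Outside an event of superexponentially small probability, $\|\mathbf A-\mathbf P\|\le n^{3/4}$ and $\delta_n\|\mathbf G\|_F=o(1)$. For the LSE we also discard the event that some degree is below $c_0n$. By (F3) and (2.1), its exponent is at least $C_{\mathrm L}$ in the limit $c_0\to0$. Lemma A.2 now applies.

We first remove the rotation. Choose an orthogonal $\mathbf O$ and a labeling $\sigma$ with admissible block sizes to minimize $\|\mathbf Y\mathbf O-\mathbf Z^*(\sigma)\|_F$. The minimum is $o(\sqrt n)$, so $\mathbf Z^*(\sigma)$ is within $o(\sqrt n)$ of a rotation of $\mathbf Z^*(\tau)$. The $\zeta_b$ are distinct. Hence $\sigma=\phi\circ\tau$ outside $o(n)$ vertices, for a permutation $\phi$ that preserves $(\pi_b)$ and $(\zeta_k^\top\zeta_l)$.

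For the LSE, $(\sqrt{\kappa_b})$ is the Perron vector of the positive matrix $(\zeta_k^\top\zeta_l\pi_l)$, so $\phi$ preserves it too. In both cases $\phi$ preserves $\mathbf B$. Replacing $\tau$ by $\phi\circ\tau$ therefore changes neither the partition nor the costs $I_{\tau(j)}(x^j)$. After this replacement, $\mathbf Y\mathbf O$ and the version in Lemma A.2 are both within $o(\sqrt n)$ of $\mathbf Z^*$, so their rotations differ by $o(1)$. Thus
$$\max_j\|(\mathbf Y\mathbf O)_j-z(x^j)\|\le\epsilon_n$$
for a deterministic $\epsilon_n\to0$.

The *row rule* minimizes $I_l(y)$ over all $(l,y)$ with $\|(\mathbf Y\mathbf O)_j-z(y)\|\le\epsilon_n$, and gives $j$ the label $l$. An error at $j$ implies that
$$I_l(y)\le I_{\tau(j)}(x^j)\quad\text{and}\quad\|z(y)-z(x^j)\|\le2\epsilon_n\quad\text{for some } y \text{ and some } l\ne\tau(j).\tag{A.4}$$
By compactness, (A.4) forces $I_{\tau(j)}(x^j)\ge C-o(1)$. Now apply (F3) and a union bound over $j$. ∎

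## B Proof of Theorem 3.1

We verify the conditions of Lemma A.4. Assume $\gamma>0$, choose $\beta$ with $\max\{\gamma,1/4\}<\beta<1/2$, and put
$$\eta=n^{-\beta},\qquad\sigma_q=2^{-q}\eta\quad(q\in\mathbb Z),\qquad q_1=\lceil2n^\gamma\rceil .$$
Then $\sigma_{q_1}=o(\delta_n)$. Let $q_0<0$ satisfy $2n\eta\le\sigma_{q_0}<4n\eta$.

Let $H=\mathbb R^d$ for the ASE and $H=\mu^\perp$ for the LSE. Let $\mathcal F$ consist of an orthonormal basis of $H$ and the negatives of its vectors. For the LSE, call a vector *balanced* if its entries sum to zero. For the ASE, every vector counts as balanced.

For $c,a\in\{0,\pm1\}^n$ with disjoint supports, say that $a$ *fits* $c$ in $\mathbf A$ if
$$A_{ij}=(1-c(i)a(j))/2\qquad\text{whenever } c(i)a(j)\ne0 .$$
The *switch* $\mathbf A+ca^\top+ac^\top$ is then a graph. It has the same $\mathbf D$ if $c$ and $a$ are balanced. We write $e_j$ for the standard basis vectors of $\mathbb R^n$.

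### B.1 The coupling

The map $v$ is a submersion from $(0,1)^K$ to the affine space $\omega_1+H$. Adding one vector to both $x$ and $y$ preserves confusability. Since $v(x)\in\Gamma$, an arbitrarily small change of this kind lets us assume that
$$v(x)=\sum_bg_b\omega_b,\qquad g\in\mathbb Z^K .$$
For the LSE we use here that $\mu^\top\omega_b=1$, so that integer combinations near $v(x)$ have $\sum_b g_b=1$ and lie in $\omega_1+H$. Also $g\ne0$, since $\nu_1^\top\Lambda v(x)>0$.

Fix a large integer $L$. Set aside the following disjoint sets of vertices, none containing $o$.

- For each $t\le L$, take $|g_b|$ *helpers* from each block $b$. The *relation* $c_t$ is the vector equal to $1$ at $o$, to $-\mathrm{sign}(g_b)$ at these helpers, and to $0$ elsewhere. Its *target* is $\bar c_t=0$.
- For each *level* $p\in\{0,\dots,q_1\}$ and each $f\in\mathcal F$, take $N_0$ pairs $(i,j)$ in block 1. Each pair gives a *digit* $c=e_i-e_j$ with target $\bar c=\sigma_pf$. The constant $N_0$ is fixed in Section B.2.
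- For each $f\in\mathcal F$, take a class of $\lfloor\sqrt n\rfloor$ *displaced* vertices in block 1.

The remaining vertices, apart from $o$, are *ordinary*. Relations and digits are the *controlled vectors*. There are $O(n^\gamma)$ of them, and all are balanced.

We now generate $\mathbf A_0$, together with vectors $a_1,\dots,a_L$ that are zero except where specified. Independently for each ordinary $j$, with $b=\tau(j)$, do one of the following.

- With probability $\min\{x_b,y_b\}$, set $A_{oj}=1$.
- With probability $1-\max\{x_b,y_b\}$, set $A_{oj}=0$.
- With probability $|y_b-x_b|$, call $j$ *active*. Choose $t$ uniformly, put $a_t(j)=\mathrm{sign}(y_b-x_b)$, and set the edges from $j$ to the support of $c_t$ so that $a_t(j)e_j$ fits $c_t$.

For $f\in\mathcal F$, choose a profile $B^f=B_1+O(\eta)$ with $v(B^f)=\omega_1+\eta f$. Join each displaced vertex of class $f$ to each ordinary vertex of block $b$ independently with probability $B^f_b$. Draw all remaining edges independently as under $\mathbb P_\tau$. Finally put
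$$\mathbf A_0'=\mathbf A_0+\sum_t(c_ta_t^\top+a_tc_t^\top).$$

**The likelihood ratios.** For ordinary $j$ in block $b$, the edge $oj$ has probability $x_b$ in $\mathbf A_0$ and $y_b$ in $\mathbf A_0'$. In either graph, given this edge, the edges from $j$ to the helpers follow a mixture of two laws. One is the original product law. The other is that law conditioned to show a specified pattern on a uniformly chosen one of the $L$ helper groups.

Let $\alpha$ be the probability of this pattern on one group; it is bounded below independently of $L$. The second law has density $N/(L\alpha)$ with respect to the first, where $N\sim\mathrm{Bin}(L,\alpha)$ counts the groups showing the pattern. Its Kullback–Leibler divergence is at most its $\chi^2$ divergence, which is at most $1/(L\alpha)$. By convexity the same bound holds for the mixture.

The $O(\sqrt n)$ other edges at $o$ contribute $O(\sqrt n)$ to the log-likelihood ratio. The displaced vertices contribute a term with mean and variance $O(n^{3/2}\eta^2)=o(n)$. By the law of large numbers over $j$, condition 1 of Lemma A.4 holds with
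$$I=\max\{I_k(x),I_l(y)\}+O(1/L).\tag{B.1}$$

**The profiles.** Define the *nominal profile* $\bar x^i$ of a vertex to be the list of its probabilities of adjacency, in $\mathbf A_0$, to an ordinary vertex of each block. Thus $\bar x^o=x$. A helper has nominal profile $B_{\tau(i)}+O(1/L)$. This profile does not depend on $t$, and it depends on $(x,y)$ only through $y-x$. Adding one more common vector of size $O(1/L)$ to $x$ and $y$, we may therefore arrange that
$$\sum_ic_t(i)\,v(\bar x^i)=0\qquad\text{for every }t.\tag{B.2}$$

With probability $1-o(1)$ the following three properties hold.

- **(P1)** $\|\mathbf A_0-\mathbf P\|\lesssim\sqrt n$, and every profile is within $n^{-1/2}\log n$ of the nominal one.
- **(P2)** For each controlled $c$ and each choice of sign, $\pm e_j$ fits $c$ for $\Omega(n)$ inactive ordinary $j$ in each block, and for $\Omega(\sqrt n)$ vertices $j$ in each displaced class.
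- **(P3)** $\|\mathbf V^{*\top}a_t\|\le\sqrt n\log n$ for each $t$.

For the norm bound, the rows of $o$ and the helpers contribute $O(\sqrt n)$. The change of mean at the displaced vertices has norm $O(\eta n^{3/4})=o(\sqrt n)$, and (F2) handles the rest. The other claims follow from Hoeffding's inequality. In (P3), confusability shows that the mean is $O(\sqrt n)$. From now on the argument is deterministic.

### B.2 Approximation by digits

Each vertex in the support of a controlled vector has a well-defined sign. Replace the graph induced on these vertices by the complete bipartite graph between the two signs, and call the result $\mathbf A_1$. This changes $O(n^{2\gamma})$ edges. In $\mathbf A_1$, every digit fits every other controlled vector.

By (P1) and Lemma A.2, $\mathbf A_1$ has a version with $V_i=v(\bar x^i)+o(\eta)$ for all $i$. By (B.2), $\mathbf V^\top c=o(\eta)$ for every controlled $c$. Moreover, uniformly in $j$,
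$$V_j=\omega_{\tau(j)}+o(\eta)\ \ (j\text{ ordinary}),\qquad V_j=\omega_1+\eta f+o(\eta)\ \ (j\text{ in class }f),\qquad\hat\Lambda=\Lambda+o(1).\tag{B.3}$$
We will maintain (B.3). It implies that
$$\mathrm{dist}(\mathbf V^\top a,H)=o(\|\mathbf V^\top a\|)\qquad\text{for all balanced }a.\tag{B.4}$$
This is trivial for the ASE. For the LSE, $\mathbf D^{1/2}\mathbf 1$ is an eigenvector of $\mathbf M$ with eigenvalue 1, so $\mathbf Vh=\mathbf 1$ for some $h$. Then (B.3) gives $h=\mu+o(1)$, while $h^\top\mathbf V^\top a=0$.

Let $\mathbf C$ be any matrix whose columns are distinct controlled vectors, and put $\mathbf N=n\mathbf C^\top\mathbf D^{-1}\mathbf C$. The columns have bounded supports, which are disjoint apart from $o$, and each contains a vertex other than $o$. So $\mathbf N$ is block diagonal, with blocks of size at most $L$ and eigenvalues bounded above and below. Choose $K_1\ge1$ such that the maps
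$$\mathbf T\mapsto\mathbf N^{-1}\mathbf T\hat\Lambda\qquad\text{and}\qquad\mathbf T\mapsto\mathbf N\mathbf T\hat\Lambda^{-1}$$
increase the largest row norm by a factor of at most $K_1$. This constant does not depend on $N_0$. Put
$$R=4K_1^2(d+2),\qquad N_0=2L\lceil R\rceil .$$
A digit $c$ of level $p$ is *tuned* if $\|\mathbf V^\top c-\bar c\|\le\sigma_p/(dR)$.

**Lemma B.1.** *Let $q_0\le q\le q_1$. Assume (B.3) and, if $q\ge0$, that all digits of level $q$ are tuned. Let $c$ be a relation or a digit of level greater than $q$. If $\|u\|\le R\sigma_q$ and $\mathrm{dist}(u,H)\le\sigma_q$, there is a balanced $a$ that fits $c$ and satisfies*
$$\|\mathbf V^\top a-u\|\le(d+2)\sigma_q .$$
*For $q\ge0$, $a$ is a sum of $O(1)$ digits of level $q$. For $q<0$, it is supported on $O(n\eta)$ displaced or inactive ordinary vertices. Starting from $\mathbf A_1$, the lemma can be applied twice for each $(c,q)$ without any pair of vertices occurring in two of the switches.*

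*Proof.* Let $u'$ be the projection of $u$ on $H$.

For $q\ge0$, round the coordinates of $u'/\sigma_q$ in the chosen basis toward zero, and add up the corresponding numbers of digits of level $q$. The errors from projection, rounding and tuning are at most $\sigma_q$, $d\sigma_q$ and $\sigma_q$ respectively.

For $q<0$, choose a balanced $m\in\mathbb Z^K$ with $\|m\|\lesssim\|u\|$ such that $u''=u'-\sum_bm_b\omega_b$ has norm $O(\min\{1,\|u\|\})$. If $\|u'\|\le1$, take $m=0$. Otherwise round a real solution, which exists because balanced combinations of the $\omega_b$ span $H$. Take $|m_b|$ ordinary vertices of block $b$, with the sign of $m_b$.

Next round the coordinates of $u''/\eta$ toward zero. Add the corresponding numbers of vectors $e_i-e_j$, with $i$ in the appropriate displaced class and $j$ ordinary in block 1. The support of $a$ has size $O(\|u\|+\min\{1,\|u\|\}/\eta)$. This is $O(n\eta)$, and it is also $O(\|u\|/\eta)$. By (B.3), the total error is at most $\sigma_q+d\eta+o(\|u\|)\le(d+2)\sigma_q$.

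It remains to check that unused vertices are available. There are $O(\log n)$ negative values of $q$. In total they require $O(n\eta\log n)=o(n)$ ordinary and $O(\eta^{-1}\log n)=o(\sqrt n)$ displaced vertices for each $c$. By (P2), we need never reuse a vertex for the same $c$, or for two relations. For $q\ge0$, the choice of $N_0$ allows the same. Finally, the edges between two digits can be used only when $c$ is the one of higher level. ∎

Including the passage to $\mathbf A_1$, all permitted applications change at most
$$O(n^{2\gamma}+n^{1+\gamma}\eta\log n)=o(n/\log n)\tag{B.5}$$
edges. Every graph below is therefore $O(n^{-1/2})$-regular, with a uniform constant, and has the same $\mathbf D$ as $\mathbf A_1$.

### B.3 Tuning the digits

**Lemma B.2.** *Applying Lemma B.1 at most once for each $(c,q)$, we can switch $\mathbf A_1$ to a graph $\mathbf A$ that has a version in which (B.3) holds, every digit is tuned, and $\|\mathbf V^\top c_t\|\le\sigma_{q_1}$ for all $t$.*

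*Proof.* We proceed in stages $q=q_0,\dots,q_1$. Put $r_q=4K_1(d+2)\sigma_q/n$. Relations are *live* at every stage. A digit of level $p$ is live at stage $q$ if $r_q>\sigma_p/(2dR)$, and is *frozen* otherwise. At stage $q$, all digits of level at most $q$ are frozen.

We show by induction that three statements hold before stage $q$: (B.3) is valid, frozen digits are tuned, and
$$\|\mathbf V^\top c-\bar c\|\le r_q\qquad\text{for every live }c.\tag{B.6}$$
They hold at the start, because $r_{q_0}\ge2\eta$ and every controlled vector is live.

At stage $q$, let $\mathbf C$ have the live vectors as columns and let $\bar{\mathbf C}$ have their targets as rows. Define
$$\mathbf T=-n\,\mathbf N^{-1}(\mathbf C^\top\mathbf V-\bar{\mathbf C})\hat\Lambda .$$
Its rows have norm at most $K_1nr_q=R\sigma_q$. A live vector has $\|\bar c\|\lesssim r_q$, and hence $\|\mathbf V^\top c\|\lesssim r_q$. The targets lie in $H$, and $\Lambda H=H$. So by (B.3) and (B.4), the rows of $\mathbf T$ are within $o(\sigma_q)$ of $H$.

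Apply Lemma B.1 to each live $c$ and its row of $\mathbf T$, and collect the resulting vectors as the columns of $\mathbf F$. Perform the switches
$$\mathbf E=\mathbf C\mathbf F^\top+\mathbf F\mathbf C^\top .$$
We have $\|\mathbf C\|\lesssim1$ and, by (B.5), $\|\mathbf F\|_F\le\sqrt n$. Therefore
$$\|\mathbf E\mathbf V\|_F\lesssim n^{\gamma/2}\sigma_q+n^{(1+\gamma)/2}r_q\lesssim n^{1+\gamma/2}r_q .$$
Take the new version given by Lemma A.3. The remainder in (A.3) is $O(n^{(\gamma-1)/2}r_q)=o(r_q)$, uniformly in $q$.

The columns of $\mathbf C$ and those of $\mathbf F$ have disjoint supports, so $\mathbf C^\top\mathbf D^{-1}\mathbf F=0$. By (A.3), row by row,
$$\mathbf C^\top\mathbf V'-\bar{\mathbf C}=n^{-1}\mathbf N(\mathbf F^\top\mathbf V-\mathbf T)\hat\Lambda^{-1}+o(r_q).$$
Each row has norm at most $K_1(d+2)\sigma_q/n+o(r_q)=r_q/4+o(r_q)\le r_{q+1}$. This gives (B.6) at stage $q+1$, including for the digits that freeze at that stage.

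Now let $j$ lie outside the supports of the live vectors. Then $(\mathbf E\mathbf V)_j=(\mathbf F\mathbf C^\top\mathbf V)_j=O(n^\gamma r_q)$, so (A.3) gives $V_j'-V_j=o(r_q)$. Also $\hat\Lambda'-\hat\Lambda=o(r_q)$. The $r_q$ decrease geometrically, so these changes add up to $o(r_{q_0})=o(\eta)$ over all stages. This preserves (B.3).

Likewise, a digit of level $p$ that first freezes at stage $q$ later drifts by only $o(r_q)$. Its error stays below $2r_q\le\sigma_p/(dR)$, so it remains tuned. This completes the induction. After the last stage all digits are frozen, and $r_{q_1+1}\le\sigma_{q_1}$. ∎

### B.4 Completing the proof

Keep $\mathbf A$ and $\mathbf V$ from Lemma B.2 fixed. No edge at an active vertex has changed, so $a_t$ still fits $c_t$. We now enlarge each $a_t$, keeping the supports disjoint.

For the LSE, $\mathbf 1^\top a_t=\mu^\top\mathbf V^{*\top}a_t=O(\sqrt n\log n)$ by (P3). Using (P2), add this many unused inactive ordinary vertices to make $a_t$ balanced. For either embedding, (P3) and (B.3) now give $\|\mathbf V^\top a_t\|=o(n\eta)\le R\sigma_{q_0}$.

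For $q=q_0,\dots,q_1$ in turn, apply Lemma B.1 to $c_t$ and $u=-\mathbf V^\top a_t$, and add the result to $a_t$. The distance condition holds by (B.4). The norm condition persists because $(d+2)\sigma_q\le R\sigma_{q+1}$. We end with balanced vectors $\tilde a_t$ that have disjoint supports, fit the $c_t$, and satisfy $\|\mathbf V^\top\tilde a_t\|\lesssim\sigma_{q_1}$. Put
$$\mathbf A'=\mathbf A+\sum_t(c_t\tilde a_t^\top+\tilde a_tc_t^\top).$$
This graph is $O(n^{-1/2})$-regular and has $\mathbf D'=\mathbf D$. Since $\|(\mathbf A'-\mathbf A)\mathbf V\|_F\lesssim\sqrt n\,\sigma_{q_1}$, (A.2) gives
$$\|\mathbf Z'-\mathbf Z\|_F\lesssim\sigma_{q_1}/\sqrt n=o(\delta_n/\sqrt n).$$
By (B.5), $\mathbf A$ and $\mathbf A'$ differ from $\mathbf A_0$ and $\mathbf A_0'$ in $o(n/\log n)$ edges. Lemma A.4 thus applies with $I$ as in (B.1). Let $L\to\infty$, and then let the initial change in $(x,y)$ tend to zero. ∎

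## C Proof of Theorem 3.2

Here $\omega_b=\nu_b$, $z=v$ and $n\delta_n\to0$. We write $\mathrm i=\sqrt{-1}$, and $\pi$ without a subscript is the usual constant.

**Lemma C.1.** *Fix $\theta$ with $\theta^\top\nu_k\in2\pi\mathbb Z$ for all $k$, a vertex $o$, a block $b$ and a small $\epsilon>0$. There is a randomized statistic $T$, computed from $\mathbf Y$ and the labels of the vertices other than $o$, such that*
$$T=1+x^o_b\big(e^{\mathrm i\theta^\top v(x^o)}-1\big)+O(\epsilon)$$
*with probability at least $1-e^{-c(\epsilon)n}$, conditionally on $\tau$ and on any value of row $o$ of $\mathbf A$. Here $c(\epsilon)>0$, and the implied constant does not depend on $\epsilon$.*

*Proof.* Each probabilistic bound below fails with conditional probability at most $e^{-c(\epsilon)n}$. All implied constants are independent of $\epsilon$.

Set row $o$ of $\mathbf X$ to zero, so that $\mathbf X$ is known. Put $\mathbf E=\mathbf A-\mathbf X\mathbf X^\top$ and $\mathbf N=\mathbf X^\top\mathbf X$. Let $\bar{\mathbf E}$ be $\mathbf E$ with its diagonal and its row and column $o$ set to zero. By (F2), Hoeffding's inequality and the normal tail bound,
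$$\|\mathbf E\|+\|\bar{\mathbf E}\|+\|\mathbf G\|_F\lesssim\sqrt n,\qquad\|\mathbf X^\top\mathbf E\mathbf X\|\lesssim\epsilon^2n^{3/2}.$$

**Linearization.** Rotate $\mathbf Y$ to minimize $\|\mathbf Y-\mathbf X\|_F$, and put $\Delta=\mathbf Y-\mathbf X$. Then $\Sigma=\mathbf X^\top\Delta$ is symmetric, and $\|\Delta\|_F\lesssim1$ by (F1). This rotation is within $o(1)$ of the one in Lemma A.2, so $\Delta_o=Y_o=v(x^o)+o(1)$.

Since $\mathbf A\mathbf Z=\mathbf Z\mathbf Z^\top\mathbf Z$ and $\delta_n\|\mathbf G\|_F=o(n^{-1/2})$,
$$\|\mathbf A\mathbf Y-\mathbf Y\mathbf Y^\top\mathbf Y\|_F=o(\sqrt n).\tag{C.1}$$
Substitute $\mathbf Y=\mathbf X+\Delta$ and $\mathbf Y^\top\mathbf Y=\mathbf N+2\Sigma+\Delta^\top\Delta$. Using $\|\Sigma\|\lesssim\sqrt n$, we obtain
$$\Delta\mathbf N=\mathbf E\mathbf X-\mathbf X\Sigma+O(\sqrt n).$$
Multiplying by $\mathbf X^\top$ gives $\Sigma\mathbf N+\mathbf N\Sigma=\mathbf X^\top\mathbf E\mathbf X+O(n)$. The eigenvalues of $\mathbf N$ are of order $n$, so $\|\Sigma\|\lesssim\epsilon^2\sqrt n$. Hence $\|\Delta-\mathbf E\mathbf X\mathbf N^{-1}\|_F\lesssim\epsilon^2$.

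Put $u=\Delta\theta$ and $h=n\mathbf X\mathbf N^{-1}\theta$. Both are known. The vector $h$ has bounded entries and takes a constant value $h_*$ on block $b$ without $o$. Outside coordinate $o$,
$$u=\bar{\mathbf E}h/n+r,\qquad\|r\|\lesssim\epsilon^2.\tag{C.2}$$

**The phases.** The vector $\psi=\mathbf Y\mathbf Y^\top\mathbf Y\theta-\mathbf X\mathbf X^\top u$ is known. By (C.1), it equals $\mathbf A\mathbf X\theta+\mathbf Eu$ up to a vector of norm $o(\sqrt n)$. The entries of $\mathbf A\mathbf X\theta$ lie in $2\pi\mathbb Z$. So for $j\ne o$,
$$\psi_j\equiv A_{jo}\,\theta^\top v(x^o)+(\bar{\mathbf E}u)_j+r'_j\pmod{2\pi},\qquad\|r'\|=o(\sqrt n).\tag{C.3}$$

**Decoupling.** Choose a uniformly random set $J$ of $m=\lfloor\epsilon^2n\rfloor$ vertices of block $b$, not containing $o$. Let $J'$ be the complement of $J\cup\{o\}$. Put
$$\mathbf F=\bar{\mathbf E}_{JJ'},\qquad u^0=\bar{\mathbf E}_{J'J'}h_{J'}/n,\qquad s=\sum_k\pi_kB_{bk}(1-B_{bk}).$$
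Given $J$, the vector $u^0$ is independent of $\mathbf F$. We have
$$\|\bar{\mathbf E}_{JJ}\|\lesssim\sqrt m,\qquad\|u^0\|_\infty\le\epsilon,\qquad\|(\bar{\mathbf E}h)_J\|\lesssim\sqrt{mn},\qquad\|\mathbf F\mathbf F^\top/n-s\mathbf I\|\lesssim\epsilon .$$
The first bound is (F2), and the second is Hoeffding's inequality. For the last two, take a union bound over a $1/4$-net of at most $9^m$ unit vectors $a\in\mathbb R^J$. The variable $a^\top(\bar{\mathbf E}h)_J$ is sub-Gaussian with variance proxy $O(n)$. The variable $\|\mathbf F^\top a\|^2$ is a sum of at most $n$ independent terms of bounded subexponential norm, with mean $n(s+O(\epsilon^2))$. By Bernstein's inequality, it deviates from its mean by a large multiple of $\epsilon n$ with probability at most $e^{-4m}$.

By (C.2), $u_{J'}=u^0+\mathbf F^\top h_J/n+r_{J'}$. Hence $\|u_{J'}-u^0\|\lesssim\epsilon$, and also $\|u_J\|\lesssim\epsilon$. Therefore, in Euclidean norm,
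$$(\bar{\mathbf E}u)_J=\mathbf Fu_{J'}+\bar{\mathbf E}_{JJ}u_J=\mathbf Fu^0+sh_*\mathbf 1+O(\epsilon\sqrt m).\tag{C.4}$$

Given $J$ and $u^0$, the entries of $\mathbf Fu^0$ are independent. Since $\|u^0\|\lesssim1$ and $\|u^0\|_\infty\le\epsilon$, Taylor expansion gives
$$\mathbb E\big[e^{\mathrm i(\mathbf Fu^0)_j}\mid J,u^0\big]=\exp\Big(-\frac12\sum_{i\in J'}B_{b\tau(i)}(1-B_{b\tau(i)})(u^0_i)^2\Big)+O(\epsilon).$$
The sum is within $O(\epsilon)$ of the known quantity $\hat s=\sum_{i\ne o}B_{b\tau(i)}(1-B_{b\tau(i)})u_i^2$, which is $O(1)$.

By Hoeffding's inequality for sampling without replacement, the fraction of $J$ adjacent to $o$ is $x^o_b+O(\epsilon)$. Combining (C.3), (C.4) and Hoeffding's inequality over $j\in J$ proves the lemma with
$$T=e^{\hat s/2-\mathrm ish_*}\,\frac1m\sum_{j\in J}e^{\mathrm i\psi_j}.\qquad∎$$

*Proof of Theorem 3.2.* The set $\mathcal V$ of critical points is compact and disjoint from $\Gamma$. By (F4) and compactness, there are $c_1,\alpha_0>0$ and a finite set of vectors $\theta$ as in Lemma C.1 with the following property. Every $v$ within $\alpha_0$ of $\mathcal V$ has $|e^{\mathrm i\theta^\top v}-1|\ge c_1$ for one of these $\theta$.

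Fix $0<\alpha\le\alpha_0$, and run the row rule of Appendix A. Call $o$ *suspicious* if $(\mathbf Y\mathbf O)_o$ is within $\alpha$ of $\mathcal V$. For such a vertex, compute $T$ for each $b$, using a suitable $\theta$ and the row rule's labels for the other vertices. Solve for $x^o_b$, with $(\mathbf Y\mathbf O)_o$ in place of $v(x^o)$, and project on $[0,1]$. This gives an estimate $\hat x$, which equals $x^o+O(\epsilon)$ if the other labels are right and the conclusion of Lemma C.1 holds. Give $o$ the label $l$ that minimizes $I_l(\hat x)$.

As in Appendix A, the labels are determined only up to a permutation preserving $\mathbf B$ and $(\pi_b)$, and we take a union bound over these permutations. Outside an event of superexponentially small probability, an error at a vertex $o$ with $\tau(o)=k$ falls into one of three cases.

1. *The vertex is suspicious and $\hat x=x^o+O(\epsilon)$.* Then $I_l(\hat x)\le I_k(\hat x)$ for some $l\ne k$, so $I_k(\hat x)\ge C_*$. Fix $\epsilon$ so small that this forces $I_k(x^o)\ge(C_{\mathrm A}+C_*)/2$. By (F3), this case has exponent greater than $C_{\mathrm A}$.

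2. *The vertex is suspicious, and either the row rule errs at another vertex or the conclusion of Lemma C.1 fails.* Being suspicious implies $\mathrm{dist}(v(x^o),\mathcal V)\le2\alpha$, an event determined by row $o$. By the last part of Lemma A.1, compactness and (F3), its exponent is at least $C_{\mathrm A}-\xi(\alpha)$, where $\xi(\alpha)\to0$ as $\alpha\to0$. Given row $o$, the additional failure has exponent at least $\min\{C_{\mathrm A},c(\epsilon)\}$, by (A.4), (F3) and Lemma C.1. Fix $\alpha$ so that $\xi(\alpha)$ is smaller than this minimum. This case then has exponent greater than $C_{\mathrm A}$.

3. *The vertex is not suspicious.* Then (A.4) holds and $\mathrm{dist}(v(x^o),\mathcal V)\ge\alpha/2$. By compactness, $I_k(x^o)\ge C_{\mathrm A}+c_2$ for some $c_2=c_2(\alpha)>0$. Apply (F3) once more.

A union bound over $o$ completes the proof. ∎

## D Proofs of the corollaries

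*Proof of Corollary 3.3.* If $d=K$, the $\omega_b$ are linearly independent. Confusable profiles are then equal, and part 1 follows from Theorem 2.1.

By Lemma A.1, Theorem 3.1 applies to any critical configuration whose critical point lies in $\Gamma$. Together with Theorems 2.1 and 3.2, this proves part 3.

For part 2, consider the integer vectors of the form $(\theta^\top\omega_b)_b$. For the ASE, if the only one is $0$, then $\Gamma=\mathbb R^d$ by (F4). This holds almost everywhere, because a fixed nonzero vector lies in the column space of the $K\times d$ matrix $\boldsymbol\nu$ with rows $\nu_b$ only for a null set of $\boldsymbol\nu$.

For the LSE, if all these integer vectors are constant, then $\Gamma=\{v:\mu^\top v\in\mathbb Z\}$, which contains every $v(x)$. This is automatic when $d=1$. In general, a nonconstant $m\in\mathbb Z^K$ occurs only if $(m_b\nu_b^\top\mu)_b$ lies in the column space of $\boldsymbol\nu$. That requires the vanishing of certain minors of order $d+1$, which are polynomials in $\boldsymbol\nu$.

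These polynomials are not all identically zero. Take $\boldsymbol\nu$ of rank $d$ with first column $\mathbf 1$, with the other columns orthogonal to $(\pi_b)$, and with $m$ outside its column space. Then $\nu_b^\top\mu=1$ for all $b$, so some minor is nonzero. Thus each $m$ excludes only a null set. ∎

*Proof of Corollary 4.1.* If $p/q$ is irrational, then $\Gamma=\mathbb R$ and Corollary 3.3 applies.

In the second case, say $p>q$, we have $\Gamma=(p-q)\mathbb Z$, which misses the open interval $(q,p)$. Let $(1,2,x,y)$ be critical. If $v(y)\ge p$, some $y'$ on the segment from $B_2$ to $y$ has $v(y')=p$ and $I_2(y')\le C_{\mathrm A}$. Then $(1,2,B_1,y')$ is critical with a cost equal to zero, contrary to Lemma A.1. The case $v(x)\le q$ is symmetric. So every critical point lies in $(q,p)$.

Suppose that $C_{\mathrm A}=C_*$. Then some $(1,2,x,x)$ is critical. By Lemma A.1, $x$ is an interior minimizer of both $I_1$ and $I_2$ on a level set of $v$. The Lagrange conditions make $(\ell(x_b)-\ell(B_{kb}))_b$ proportional to $(p,q)$ for both $k=1$ and $k=2$. Subtracting contradicts (4.1). Hence Theorem 3.2 applies.

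Finally let $p'\to p$ with $p'/q$ irrational. An interior critical pair for $(p,q)$ becomes confusable for $(p',q)$ after an $o(1)$ change. So $\limsup C_{\mathrm A}(p',q)\le C_{\mathrm A}(p,q)$, and the discontinuity follows from the two cases just proved. ∎

*Proof of Corollary 4.2.* Take latent positions $(p,p+h,q)$ with probabilities $(\frac{1-r}2,\frac{1-r}2,r)$, where $h/p$ is irrational and $h\to0$. Then $C=O(h^2)$, and the minimum defining $C$ is attained by the first two blocks. For small $h$, (2.1) holds and every $v(x)$ lies in $\Gamma$. Hence $\mathcal E_n\to C$ for both embeddings.

Expand the costs to second order and minimize under the single linear constraint. This gives
$$C=(1+o(1))\,\frac{h^2\big(\sum_b\pi_b\omega_b\nu_b\big)^2}{8\sum_b\pi_b\omega_b^2\,p\nu_b(1-p\nu_b)} .$$
Here $\omega_b=\nu_b$ for the ASE, while $\omega_b$ is constant for the LSE. Let $\xi$ equal $q$ with probability $r$ and $p$ otherwise. Then
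$$\lim_{h\to0}\frac{C_{\mathrm A}}{C_{\mathrm L}}=\frac{(\mathbb E\xi^2)^2\;\mathbb E[\xi(1-p\xi)]}{(\mathbb E\xi)^2\;\mathbb E[\xi^3(1-p\xi)]}.$$
As $\epsilon\to0$, this is asymptotic to $25\epsilon/2$ for $(p,q,r)=(\epsilon,\frac12,\epsilon^2)$, and to $1/(2\epsilon)$ for $(p,q,r)=(1-\epsilon^2,\epsilon,\frac12)$. ∎
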